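# On uniform error in estimation of discontinuous regression functions of several variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Let $d\ge2$, divide $I=[0,1]^d$ into $n=N^d$ equal cubes, and let $t_1,\dots,t_n$ be their centres. We observe
$$Y_i=g(t_i)+\xi_i,\qquad 1\le i\le n,\tag{1}$$
where the errors are independent, $E\xi_i=0$ and $E\xi_i^2\le\sigma^2$, with $\sigma>0$. The function $g$ is smooth except along unknown edges. Since an edge cannot be located exactly, the uniform error of an estimator does not in general tend to zero.

For one variable, Račkauskas and Tamulis [1] met this difficulty by allowing a small change of argument. They bounded the expected Skorokhod distance between a kernel estimator and a function which is Lipschitz apart from one jump. Boysen *et al.* [2] later proved, for sub-Gaussian errors, consistency in the Skorokhod topology for every càdlàg function, with rates for step functions.

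For several variables, the classical theory treats integrated losses and the Hausdorff distance between edges, the latter for jumps bounded away from zero; see Korostelev and Tsybakov [3] and Henneuse [4]. These losses do not control the topology of the estimate. Henneuse [5, 6] estimated one topological summary, the persistence diagram, for piecewise Hölder functions with edges of positive reach and for piecewise constant functions with edges of positive $\mu$-reach.

Our aim is to estimate $g$ itself, uniformly on the whole cube, up to a small deformation. Let $\Lambda$ be the group of homeomorphisms of $I$. Following Straf's general construction [7], put
$$d_S(f,g)=\inf_{\lambda\in\Lambda}\big\{\|f\circ\lambda-g\|_\infty+\|\lambda-\mathrm{id}\|_\infty\big\}.\tag{2}$$
We know of no earlier rates for this loss when $d\ge2$. In [1] the map $\lambda$ is obtained by linear interpolation between three points. Here it must carry one network of edges onto another, while ignoring the edges that are too weak to be seen.

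We use a deformable template model, in the spirit of [8]. Fix $L\ge2$, an integer $k\ge2$, and a finite set $\mathcal H$ of affine functions with unit gradients. Their zero sets are distinct hyperplanes, which include $\{x_1=1/2\}$ and those bounding $I$. They cut $I$ into open convex cells $P_1,\dots,P_J$. We call $\mathcal H$ the *template*. Every partition of $I$ into finitely many polyhedra is refined by some template.

Let $0<s\le k$. Call a function or map $u$ on $\mathbb R^d$ *$s$-smooth* if $|u(x)-u(y)|\le L|x-y|^{\min(s,1)}$ for $|x-y|\le1$ and, when $s>1$, on every ball of radius $r\le1$ it is within $Lr^s$ of a polynomial of degree at most $k$. This covers the usual Hölder balls, for suitable $L$. The class $\mathcal G_s$ consists of the functions
$$g(x)=\max\{g_j(x):\ \varphi(x)\in\overline{P_j}\},\qquad x\in I,$$
where

(i) $g_1,\dots,g_J$ are $s$-smooth and $|g_j|\le L$;

(ii) $\varphi$ is a homeomorphism of $\mathbb R^d$, $\varphi(I)=I$, and
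$$|x-y|\le|x-z|\ \Longrightarrow\ |\varphi(x)-\varphi(y)|\le L^2|\varphi(x)-\varphi(z)|;\tag{3}$$

(iii) if $s>1$, then $\varphi$ and $\varphi^{-1}$ are $s$-smooth.

The maximum only fixes the values on the edges. The classes decrease as $s$ grows. Condition (3) is a quantitative form of quasiconformality [9], so for $s\le1$ the edges may be fractal, like the von Koch curve. For every $s$ they may meet in junctions. No lower bound on the jumps is assumed, and an edge may fade away or be absent.

Put
$$r_n(s)=\begin{cases}(\log n/n)^{s/(2s+d)},& s\le1,\\[2pt] \max\big\{(\log n/n)^{s/(3s+d-1)},\ n^{-1/d}\big\},& s>1.\end{cases}$$

**Theorem 1.** *There is an estimator $\hat g_n$, depending on $\mathcal H,L,k,\sigma$ but not on $s$, such that for every $s\in(0,k]$ and all large $n$*
$$\sup_{g\in\mathcal G_s}E\,d_S(\hat g_n,g)\le C\,r_n(s).$$
*If the errors are $N(0,\sigma^2)$, then for all large $n$ every estimator has maximal risk at least $c\,r_n(s)$ on $\mathcal G_s$. The constants $c,C>0$ depend only on $d,\mathcal H,L,k,\sigma,s$.*

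For $s\le1$ this is Stone's uniform rate for Hölder functions without jumps [10]. Thus unknown edges, even fractal ones with junctions, cost nothing in the rate. For $s>1$ they cost a power of $n$, and the rate never reaches $n^{-1/3}$. The grid term $n^{-1/d}$ matters only for $d\ge4$.

The main step is the following deterministic result. It derives the existence of a small homeomorphism from a condition that can be tested on noisy data.

**Theorem 2.** *Let $f,g\in\mathcal G_s$, $h>0$ and $\varepsilon\ge h^{\min(s,1)}$. Suppose that every ball of radius $h$ contained in $I$ has a point where $f-g\le\varepsilon$ and a point where $g-f\le\varepsilon$. Then there is $\lambda\in\Lambda$ with*
$$\|\lambda-\mathrm{id}\|_\infty\le Ch,\qquad\|f\circ\lambda-g\|_\infty\le C\varepsilon,$$
*where $C$ depends only on $d,\mathcal H,L$.*

Some restriction on $\varphi$ is necessary. The universal consistency of [2] fails in every dimension $d\ge2$, even when the two values of $g$ and its topological type are known.

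**Theorem 3.** *Let $H=\{x\in I:x_1\le1/2\}$, and let the errors in (1) have any fixed law, possibly $\xi_i\equiv0$. For every sequence of estimators $\tilde g_n$ there is $\varphi\in\Lambda$ such that, for $g=1_H\circ\varphi$, the distance $d_S(\tilde g_n,g)$ does not tend to zero in probability.*

Our estimator combines a multiscale condition on residuals, as in Davies and Kovac [11], with medians of means [12]. Theorem 2 rests on Siebenmann's deformation theorem [13] and adapts Perelman's gluing argument, as presented in [14]. Here the number of patches is unbounded and the local maps preserve function values only approximately, so the gluing must be uniform in both respects. The constants come from compactness and are not explicit. We do not claim an efficient algorithm for $\hat g_n$.

## 2. Proof of Theorem 1

We use Theorem 2, which is proved independently in Section 3. Balls are open, and the constants $c,C>0$ may change from line to line.

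*The estimator.* A *test set* is a set of design points defined by at most $2|\mathcal H|+2$ strict polynomial inequalities of degree at most $k$. Such inequalities define a Vapnik–Chervonenkis class, so there are at most $n^\gamma$ test sets, with $\gamma=\gamma(d,k,|\mathcal H|)$.

Let $b$ be the least odd integer exceeding $8(\gamma+1)\log n$. Split each test set $S$ with $|S|\ge b$ into $b$ fixed blocks of size at least $|S|/(2b)$. For a vector $v$ indexed by the design points, let $T_S(v)$ be the median of its block means. Say that $f$ *fits* if
$$|T_S(Y-f)|<3\sigma\sqrt{b/|S|}\quad\text{for all test sets with }|S|\ge b.$$
Let $\hat s$ be the largest multiple of $1/\log n$ in $(0,k]$ for which $\mathcal G_{\hat s}$ contains a fitting function, and let $\hat g_n$ be such a function. Put $\hat g_n=0$ if there is none. To make the choice measurable, take the first fitting member of a fixed sequence in the class whose vectors of design values are dense among those of the class.

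By Chebyshev's inequality, a block mean of the errors exceeds $\sigma\sqrt{8b/|S|}$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}$. Hence the true function fits with probability at least $1-1/n$.

Moreover, $T_S(Y-g)\ge T_S(Y-f)+\min_S(f-g)$. So any two fitting functions satisfy
$$\min_S(f-g)<6\sigma\sqrt{b/|S|},\qquad \min_S(g-f)<6\sigma\sqrt{b/|S|}\tag{4}$$
for all test sets with $|S|\ge b$.

For $s>1$ we need to know that a discrepancy on a small ball forces one on a much larger set, even near a junction.

**Lemma 4.** *Let $1<s_0\le k$. There are $M,\varepsilon_0>0$ with the following property. Let $s\in[s_0,k]$, $1/N\le\varepsilon\le\varepsilon_0$ and $f,g\in\mathcal G_s$. If $f-g>M\varepsilon$ on a ball of radius $M\varepsilon$ contained in $I$, then there is a test set $S$ with*
$$|S|\ge n\varepsilon^{1+(d-1)/s}$$
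*such that $f-g>\varepsilon$ on $S$ or $g-f>\varepsilon$ on $S$.*

*Proof.* Put $\rho=\varepsilon^{1/s}$. In this proof $c,C$ depend only on $d,\mathcal H,L,k$. We choose $M$ large in terms of these constants. We then choose $\varepsilon_0$ so that $\rho$ and $M\varepsilon/\rho$ are small.

We use the Remez inequality of Brudnyi and Ganzburg [15]. For a convex body $Z\subset\mathbb R^m$, a set $E\subset Z$ of positive measure and a polynomial $p$,
$$\sup_Z|p|\le(4m\operatorname{vol}Z/\operatorname{vol}E)^{\deg p}\sup_E|p|.$$
Thus, for bounded degree and each $\theta>0$,
$$|p|\ge c_\theta\sup_Z|p|\quad\text{outside a subset of $Z$ of volume at most }\theta\operatorname{vol}Z,\tag{5}$$
where $c_\theta>0$ does not depend on $Z$.

Let $f$ have pieces $f_i$ and deformation $\varphi$, and let $g$ have pieces $g_j$ and deformation $\psi$. Both deformations are $L$-bi-Lipschitz. Let $D(t)$ be the set of points of $I$ at which $|f-g|$ and all the functions $|\ell\circ\varphi|$, $|\ell\circ\psi|$, $\ell\in\mathcal H$, are at least $t$.

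In a ball of radius $r$, the set where some $|\ell\circ\varphi|$ or $|\ell\circ\psi|$ is less than $t$ has volume at most $Ctr^{d-1}$. The hypothesis therefore gives a point $x_0\in D(\eta)$, where $\eta=cM\varepsilon$. We claim that
$$\operatorname{vol}\big(D(c\eta)\cap B(x_0,L\rho)\big)\ge c\eta\rho^{d-1}.\tag{6}$$

Pass to the variable $y=\psi(x)$, and put $y_0=\psi(x_0)$, $B=B(y_0,\rho)$ and
$$\chi=\varphi\circ\psi^{-1},\qquad e(y)=\min_\ell|\ell(\chi(y))|,\qquad e'(y)=\min_\ell|\ell(y)|.$$
Composing the approximating polynomials shows that, on $B$, the functions $f_i\circ\psi^{-1}$, $g_j\circ\psi^{-1}$ and $\ell\circ\chi$ are within $C\varepsilon$ of polynomials $p_i$, $q_j$ and $\pi_\ell$ of degree at most $k^2$. Since $M$ is large, these errors are negligible compared with $c\eta$. If $\chi(y_0)\in P_i$ and $y_0\in P_j$, then
$$|p_i-q_j|(y_0)\ge\eta/2.$$

The convex cell $P_i$ contains $B(\chi(y_0),\eta)$ and a fixed ball $B(z_*,r_*)$. So it contains $B(z_\tau,r_\tau)$ for $0\le\tau\le1$, where
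$$z_\tau=(1-\tau)\chi(y_0)+\tau z_*,\qquad r_\tau=(1-\tau)\eta+\tau r_*.$$
Let $\Gamma$ be the preimage under $\chi$ of the union of the balls $B(z_\tau,r_\tau/2)$ over $0\le\tau\le c\rho$. This set is open and connected, and
$$\Gamma\subset\chi^{-1}(P_i)\cap B(y_0,\rho/2),\qquad\operatorname{vol}\Gamma\ge c\rho^d,\qquad e(y)\ge c(\eta+|y-y_0|)\ \text{ on }\Gamma.\tag{7}$$
Choose $j'$ with $\operatorname{vol}(\Gamma\cap P_{j'})\ge c\rho^d$.

Suppose first that $|p_i-q_{j'}|(y_0)\ge\eta/4$. By (5), $|p_i-q_{j'}|\ge c\eta$ on at least half of $\Gamma\cap P_{j'}$. Discard the points where $e'<\eta$, whose volume is at most $C\eta\rho^{d-1}$. What remains lies in $\psi(D(c\eta))$ and has volume at least $c\rho^d$. This gives (6).

Otherwise $|q_j-q_{j'}|(y_0)\ge\eta/4$. The set $\Gamma$ stays connected when the pairwise intersections of the hyperplanes are removed. Hence $P_j$ and $P_{j'}$ are joined by a chain of at most $J$ cells in which consecutive cells share a facet meeting $\Gamma$. Two consecutive cells $P_\alpha,P_\beta$ satisfy
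$$|q_\alpha-q_\beta|(y_0)\ge c\eta.\tag{8}$$
Let $\Sigma$ be their common facet, take $y_1\in\Sigma\cap\Gamma$, and put $t=\eta+|y_1-y_0|\le\rho$.

Use orthonormal coordinates $(u,v)\in\mathbb R^{d-1}\times\mathbb R$ with origin $y_1$, such that $\Sigma\subset\{v=0\}$ and $P_\alpha\subset\{v>0\}$. There is a cylinder $\Sigma'\times(-c\rho,c\rho)\subset B$, with $\Sigma'$ a ball of radius $c\rho$, on which $e'(u,v)=|v|$ and whose upper and lower halves lie in $P_\alpha$ and $P_\beta$. To obtain it, take a fixed small cylinder around a relative interior point of $\Sigma$ and shrink it towards $y_1$. Convexity preserves the stated properties.

By (7), $|\pi_\ell(y_1)|\ge ct$ for every $\ell$. Apply (5) to the polynomials $\pi_\ell(\cdot,0)$ on $\{|u|\le\rho\}$. It follows that $e(u,0)\ge ct$ for $u$ in at least half of $\Sigma'$. Since $e$ is Lipschitz, for these $u$ we have $e(u,v)\ge ct$ whenever $|v|\le\kappa t$, where $\kappa$ is a small constant. Each of these vertical segments lies in a single set $\chi^{-1}(P_{i'})$. The index $i'$ is the same for all $u$ in a set $E$ of measure at least $c\rho^{d-1}$.

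By (8), one of $|p_{i'}-q_\alpha|(y_0)$ and $|p_{i'}-q_\beta|(y_0)$ is at least $c\eta$. By symmetry suppose that it is the first. The cylinder $Z=\{|u|\le\rho,\ |v|\le t\}$ contains $y_0$, and the set $Z_+=E\times[\kappa t/2,\kappa t]$ has volume at least $c\operatorname{vol}Z$. By (5), $|p_{i'}-q_\alpha|\ge c\eta$ on at least half of $Z_+$. On $Z_+$ these two polynomials approximate $f\circ\psi^{-1}$ and $g\circ\psi^{-1}$, and $e,e'\ge ct$. Since $t\ge\eta$, this again gives (6).

We return to the variable $x$. Sort the points of the set in (6) by the signs of $f-g$ and of all $\ell\circ\varphi$, $\ell\circ\psi$. One class $D'$ has volume at least $c\eta\rho^{d-1}$, and its signs determine the pieces $f_i$ and $g_j$ in force there. On $B(x_0,2L\rho)$, approximate $f_i-g_j$ and all $\ell\circ\varphi$, $\ell\circ\psi$ within $C_1\varepsilon$ by polynomials of degree at most $k$.

Let $S$ consist of the design points in this ball at which each polynomial, multiplied by its prescribed sign, exceeds $(C_1+1)\varepsilon$. Then $S$ is a test set. On it $f=f_i$, $g=g_j$, and $f-g$ has constant sign and modulus greater than $\varepsilon$.

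The approximated functions are $C$-Lipschitz and $1/N\le\varepsilon$. So for large $M$, every grid cube that meets $D'$ has its centre in $S$. Hence $|S|\ge n\operatorname{vol}D'\ge n\varepsilon\rho^{d-1}$. ∎

*The upper bound.* Let $g\in\mathcal G_s$. The event that $g$ does not fit contributes at most $2L/n$ to the risk, so suppose that it fits. Let $s'$ be the largest multiple of $1/\log n$ not exceeding $s$. Then $g$ and $f=\hat g_n$ both belong to $\mathcal G_{s'}$ and satisfy (4). Note that $r^{s'}\le Cr^s$ for $1/n\le r\le1$.

If $s\le1$, put $h=(\log n/n)^{1/(2s+d)}$. The design points in a ball of radius $h$ contained in $I$ form a test set of size at least $cnh^d=ch^{-2s}\log n$. By (4), Theorem 2 applies with $\varepsilon=Ch^s$. Thus $d_S(f,g)\le Ch^s=Cr_n(s)$.

If $s>1$, put $\varepsilon=Ar_n(s)$, where $A\ge1$ is a large constant. For large $n$, Lemma 4 applies to $\mathcal G_{s'}$ with $s_0=(1+s)/2$. A set $S$ as in that lemma would satisfy
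$$|S|\varepsilon^2\ge cn\varepsilon^{3+(d-1)/s}\ge cA^3\log n,$$
which contradicts (4). So neither $f-g$ nor $g-f$ exceeds $M\varepsilon$ throughout a ball of radius $M\varepsilon$ in $I$. Theorem 2 gives $d_S(f,g)\le CM\varepsilon$, as required.

*The lower bound.* Put $\varepsilon=r_n(s)$ and $\rho=\varepsilon^{1/s}$. Fix a smooth function $0\le w\le1$, supported in the unit ball and equal to $1$ on $B(0,1/2)$. Let $a\in(0,1/2)$ be a small constant, and write $w_j(x)=a\varepsilon\,w((x-z_j)/\rho)$.

If $s\le1$, choose $K\ge c\rho^{-d}$ disjoint balls $B(z_j,\rho)\subset I$. Put $g^{(0)}=0$ and $g^{(j)}=w_j$. These functions belong to $\mathcal G_s$, and $d_S(g^{(0)},g^{(j)})\ge a\varepsilon$.

If $s>1$, choose $K\ge c\rho^{1-d}$ such balls with centres on $\{x_1=1/2\}$. With $e_1$ the first coordinate vector, put
$$g^{(0)}=\varepsilon1_{\{x_1\ge1/2\}},\qquad\varphi_j=\mathrm{id}+w_je_1,\qquad g^{(j)}=g^{(0)}\circ\varphi_j.$$
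For small $a$, the map $\varphi_j$ is $2$-bi-Lipschitz. Its inverse has the same form, with $w$ replaced by a function whose derivatives up to order $k+1$ are uniformly bounded. On a ball of radius $r$, both maps are therefore within $Ca\varepsilon\min\{1,(r/\rho)^{k+1}\}\le Car^s$ of polynomials of degree at most $k$. Thus $g^{(j)}\in\mathcal G_s$. At the point $z_j-a\varepsilon e_1$ the function $g^{(j)}$ equals $\varepsilon$, while $g^{(0)}$ vanishes on the ball of radius $a\varepsilon$ around it. So again $d_S(g^{(0)},g^{(j)})\ge a\varepsilon$.

In both cases
$$\Delta_j^2:=\sum_i\big(g^{(j)}(t_i)-g^{(0)}(t_i)\big)^2\le Ca\log n.$$
For $s\le1$ this follows from $n\varepsilon^2\rho^d=\log n$. For $s>1$ the functions differ only in $B(z_j,\rho)\cap\{1/2-a\varepsilon\le x_1<1/2\}$, which meets at most $2a\varepsilon N$ layers of design points. If $\varepsilon=1/N$, it meets none. Otherwise $\Delta_j^2\le Can\varepsilon^3\rho^{d-1}=Ca\log n$.

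The perturbations have disjoint supports. Hence the $\chi^2$-divergence of the uniform mixture of the $K$ alternatives from the law under $g^{(0)}$ equals
$$K^{-2}\sum_j\big(e^{\Delta_j^2/\sigma^2}-1\big)\le K^{-1}n^{Ca/\sigma^2}.$$
This tends to zero for small $a$, because $K\ge n^c$. Consequently the test that rejects $g^{(0)}$ when $d_S(\tilde g_n,g^{(0)})\ge a\varepsilon/2$ errs with probability at least $1/2-o(1)$ under some $g^{(j)}$, $0\le j\le K$. The maximal risk of any estimator $\tilde g_n$ is therefore at least $a\varepsilon/5$ for large $n$. ∎

## 3. Proof of Theorem 2

Translate all hyperplanes of the template to the origin. They cut $\mathbb R^d$ into $N_0$ open cones, called *chambers*. A *model* is a function $m$ which is constant on each chamber and whose value at any point is the maximum of its values on the chambers whose closures contain that point.

Let $\Phi$ be the set of all homeomorphisms of $\mathbb R^d$ satisfying (3). A *pattern* is a function $m\circ\varphi$, where $m$ is a model and $\varphi\in\Phi$. The set of patterns is invariant under translations and dilations of the argument, and under multiplication by positive numbers. We call a map *$\delta$-small* if it moves every point of its domain by at most $\delta$.

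We need two standard facts [9, Chapter 10]. First, there is an increasing function $\omega$, depending only on $d$ and $L$, such that $\omega(0+)=0$ and
$$|\varphi(x)-\varphi(y)|\le\omega\big(|x-y|/|x-z|\big)\,|\varphi(x)-\varphi(z)|,\qquad\varphi\in\Phi,\ x\ne z.\tag{9}$$
Second, if $\varphi_\nu\in\Phi$, the points $\varphi_\nu(0)$ are bounded and $|\varphi_\nu(e_1)-\varphi_\nu(0)|=1$, then a subsequence converges to a homeomorphism of $\mathbb R^d$. Here and below, convergence of homeomorphisms means locally uniform convergence of the maps and of their inverses.

**Lemma 5.** *Let $u_\nu$ be patterns and let $Q$ be a bounded set. Along a subsequence, $u_\nu=m_\nu\circ\varphi_\nu$ on $Q$, where the $m_\nu$ are models and the $\varphi_\nu\in\Phi$ converge to a homeomorphism.*

*Proof.* Write $u_\nu=m'_\nu\circ\varphi'_\nu$. Models are invariant under dilations, so we may assume that $|\varphi'_\nu(e_1)-\varphi'_\nu(0)|=1$. Along a subsequence, each of the linear forms defining the chambers is either bounded at the points $\varphi'_\nu(0)$, or tends there to $+\infty$ or to $-\infty$.

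Let $z_\nu$ be the orthogonal projection of $\varphi'_\nu(0)$ on the common kernel of the bounded forms. Then $\varphi_\nu=\varphi'_\nu-z_\nu$ is bounded at $0$, and converges along a further subsequence. The function $m_\nu(y)=\lim_{t\downarrow0}m'_\nu(z_\nu+ty)$ is a model. For $y$ in a fixed bounded set and large $\nu$, the signs of all the forms at $z_\nu+ty$ do not depend on $t\in(0,1]$. Hence $m_\nu(y)=m'_\nu(z_\nu+y)$ on that set. ∎

The following form of Siebenmann's theorem [13] is [14, Lemma 4.7], with the resulting embedding extended by the identity.

**Lemma 6.** *Let $X$ be a connected finite simplicial complex whose maximal simplices all have the same dimension. Let $U\subset X$ be open and $A\subset U$ compact. For every $\delta>0$ there is $\delta'>0$ such that each $\delta'$-small open embedding $U\to X$ agrees on $A$ with a $\delta$-small homeomorphism of $X$ equal to the identity outside $U$.*

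We deduce a version that nearly preserves the values of a pattern, whatever the sizes of its jumps.

**Lemma 7.** *Let $U\subset\mathbb R^d$ be bounded and open, and let $A\subset U$ be compact. For every $\delta>0$ there is $\delta'>0$ such that the following holds for all patterns $v$ and all $a>0$. If $\theta:U\to\mathbb R^d$ is continuous, injective and $\delta'$-small, and $|v\circ\theta-v|\le a$ on $U$, then $\theta$ agrees on $A$ with a $\delta$-small homeomorphism $\tilde\theta$ of $\mathbb R^d$ which is the identity outside $U$ and satisfies $|v\circ\tilde\theta-v|\le N_0a$.*

*Proof.* We may take $\delta,\delta'<1$. By invariance of domain, $\theta$ is an open embedding.

Suppose first that $v$ is a model. Fix a closed cube $B$, centred at the origin, that contains the $2$-neighbourhood of $U$. List the values of $v$ in increasing order, and choose a level $\tau$ inside every gap longer than $a$. Denote the resulting sets $B\cap\{v>\tau\}$ by $S_4,\dots,S_r$, and put $S_1=S_2=S_3=B$. Each $S_i$ is a union of closed chambers intersected with $B$. For $y\in U$, we have $\theta(y)\in S_i$ if and only if $y\in S_i$.

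Let $T$ be a star made of unit segments $T_1,\dots,T_r$ with a common endpoint $o$, with its path metric. Put
$$X=\bigcup_{i=1}^rS_i\times T_i\subset B\times T.$$
This is a connected finite polyhedron of pure dimension $d+1$, and only finitely many such polyhedra can occur. The map $\theta\times\mathrm{id}$ restricts to a $\delta'$-small open embedding of $X\cap(U\times T)$ into $X$. Lemma 6 gives a $\delta$-small homeomorphism $\Theta$ of $X$ which agrees with it on $X\cap(A\times T)$ and is the identity outside $U\times T$.

The spine $B\times\{o\}$ consists exactly of the points of $X$ that have no neighbourhood embeddable in $\mathbb R^{d+1}$. This follows from invariance of domain, because at least three sheets meet along the spine. Hence $\Theta$ restricts to a homeomorphism $\tilde\theta$ of $B$, which we extend by the identity.

Each component of the complement of the spine lies in one set $S_i\times T_i$ and contains a point at distance $1$ from the spine. Since $\Theta$ and $\Theta^{-1}$ are $\delta$-small, they carry this component into the same set $S_i\times T_i$. Taking closures gives $\tilde\theta(S_i)=S_i$. So $v(y)$ and $v(\tilde\theta(y))$ are never separated by a gap longer than $a$, and they differ by at most $N_0a$.

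For general patterns, suppose that the lemma fails along a sequence $v_\nu,a_\nu,\theta_\nu$ with $\theta_\nu\to\mathrm{id}$ uniformly. By Lemma 5 we may assume that $v_\nu=m_\nu\circ\varphi_\nu$ on $B$ and $\varphi_\nu\to\varphi$. Choose a compact set $A'$ and an open set $U'$ with
$$\varphi(A)\subset\operatorname{int}A',\qquad A'\subset U',\qquad\overline{U'}\subset\varphi(U).$$
For large $\nu$ we have $\varphi_\nu(A)\subset A'$ and $\varphi_\nu^{-1}(U')\subset U$. The maps $\varphi_\nu\circ\theta_\nu\circ\varphi_\nu^{-1}$ tend to the identity uniformly on $U'$ and change $m_\nu$ by at most $a_\nu$.

Apply the case already proved to the fixed pair $A'\subset U'$. We obtain homeomorphisms that tend uniformly to the identity and are supported in $\overline{U'}$. Conjugating them back by $\varphi_\nu$ gives the required maps for large $\nu$, a contradiction. ∎

**Lemma 8.** *There are $c_*\in(0,1)$ and $C_*$, depending only on $d,\mathcal H,L$, with the following property. Let $R,\varepsilon>0$, and let $f,g:\mathbb R^d\to\mathbb R$ each be within $\varepsilon$ of some pattern on every ball of radius $R$. Suppose that every ball of radius $c_*R$ has a point where $f-g\le\varepsilon$ and a point where $g-f\le\varepsilon$. Then there is an $R$-small homeomorphism $\lambda$ of $\mathbb R^d$ with $|f\circ\lambda-g|\le C_*\varepsilon$.*

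*Proof.* By scaling, take $\varepsilon=1$ and $R=10\sqrt d$. For $z\in\mathbb Z^d$ write $Q_z(r)=z+(-r,r)^d$. Let $u_z$ and $v_z$ be patterns within $1$ of $f$ and $g$ on $Q_z(10)$.

*Local maps.* We claim that for every $\delta\in(0,1)$, if $c_*$ is small enough in terms of $\delta,d,\mathcal H,L$, there are homeomorphisms $\mu_z$ of $\mathbb R^d$ such that $\mu_z$ and $\mu_z^{-1}$ are $\delta$-small on $Q_z(10)$ and
$$|f\circ\mu_z-g|\le5\quad\text{on }Q_z(5).\tag{10}$$

Suppose not. After translation there are counterexamples at $z=0$ with $c_*\to0$. By Lemma 5, their patterns may be written on $Q_0(10)$ as $m_\nu\circ\varphi_\nu$ and $m'_\nu\circ\psi_\nu$, where $\varphi_\nu\to\varphi$ and $\psi_\nu\to\psi$.

Let $V,V'$ be chambers for which $\varphi^{-1}(V)\cap\psi^{-1}(V')\cap Q_0(10)$ is nonempty, and fix a closed ball in this open set. For large $\nu$ both patterns are constant on that ball. The hypothesis then shows that the value of $m_\nu$ on $V$ and the value of $m'_\nu$ on $V'$ differ by at most $3$. There are finitely many pairs of chambers, so for large $\nu$
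$$|m_\nu\circ\varphi-m'_\nu\circ\psi|\le3\tag{11}$$
on a dense open subset of $Q_0(10)$. At every point of $Q_0(10)$, each of the two functions equals its upper limit along this subset. Thus (11) holds on all of $Q_0(10)$.

Now put
$$\mu=\varphi_\nu^{-1}\circ\varphi\circ\psi^{-1}\circ\psi_\nu.$$
These maps converge to the identity. For $x\in Q_0(5)$, evaluating (11) at $\psi^{-1}(\psi_\nu(x))$ gives $|m_\nu\circ\varphi_\nu\circ\mu-m'_\nu\circ\psi_\nu|(x)\le3$. This implies (10) for large $\nu$, a contradiction.

*Gluing.* Split $\mathbb Z^d$ into its $q=6^d$ residue classes $Z_1,\dots,Z_q$ modulo $6$. Put
$$a_j=2-j/q,\qquad W_j=\bigcup_{z\in Z_1\cup\dots\cup Z_j}Q_z(a_j),$$
so that $W_0=\emptyset$ and $W_q=\mathbb R^d$. Define $C_0=0$ and $C_{j+1}=7+N_0(C_j+7)$.

We prove the following by induction on $j$. For every $\delta>0$, if $c_*$ is small enough in terms of $\delta,d,\mathcal H,L$, there is a continuous, injective, $\delta$-small map $\lambda_j:W_j\to\mathbb R^d$ with $|f\circ\lambda_j-g|\le C_j$. For $j=0$ there is nothing to prove.

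For the inductive step we may assume that $2\delta<1/q$. Let $W'$ be the union of the smaller cubes $Q_z(a_{j+1})$ over $z\in Z_1\cup\dots\cup Z_j$. For $z\in Z_{j+1}$ put
$$A_z=\overline{W'}\cap\overline{Q_z(2)},\qquad U_z=W_j\cap Q_z(3),\qquad\theta_z=\mu_z^{-1}\circ\lambda_j\ \text{ on }U_z.$$
The pairs $A_z\subset U_z$ are translates of one fixed pair. By decreasing $c_*$, we make all the $\theta_z$ as small as we please. Applying (10) at $\theta_z(x)$ gives $|g\circ\theta_z-g|\le C_j+5$, and hence $|v_z\circ\theta_z-v_z|\le C_j+7$.

Let $\tilde\theta_z$ be the homeomorphisms given by Lemma 7, and set
$$\lambda_{j+1}=\begin{cases}\lambda_j&\text{on }W',\\ \mu_z\circ\tilde\theta_z&\text{on }Q_z(a_{j+1}),\ z\in Z_{j+1}.\end{cases}$$
The two expressions agree on $W'\cap Q_z(2)$, and the cubes $Q_z(2)$, $z\in Z_{j+1}$, are disjoint. So $\lambda_{j+1}$ is well defined and continuous, and it is $\delta$-small if $c_*$ is small. On the new cubes,
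$$|f\circ\lambda_{j+1}-g|\le5+|g\circ\tilde\theta_z-g|\le7+N_0(C_j+7)=C_{j+1}.$$

Two points with the same image are less than $1/q$ apart. If one of them lies in a new cube $Q_z(a_{j+1})$, then both lie in $Q_z(2)$, where $\lambda_{j+1}$ agrees with the injective map $\mu_z\circ\tilde\theta_z$. Otherwise both lie in $W'$. In either case the points coincide, which completes the induction.

Take $\lambda=\lambda_q$ with $\delta=1$. This map of $\mathbb R^d$ is injective, open and proper, and hence is a homeomorphism. ∎

We now prove the theorem. Extend $f$ and $g$ outside $I$ by a constant $-L'<-L$.

Let $\varphi$ be the deformation of $g$. For $x\in I$, apply (9) with a point $z\in I$ such that $|x-z|\ge1/2$. This gives $|\varphi(x)-\varphi(y)|\le\sqrt d\,\omega(2|x-y|)$. Hence there is $R_0\in(0,1]$, depending only on $d,\mathcal H,L$, with the following property. If a ball $B$ of radius $R\le R_0$ meets $I$, then the hyperplanes of the template that meet $\varphi(B)$ have a common point $z_B$.

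Replace each piece $g_j$ by its value at the centre of $B$. On $B$, the resulting function has the form $m\circ(\varphi-z_B)$ for a model $m$. So $g$ is within $LR^{\min(s,1)}$ of a pattern on $B$. On balls that miss $I$ it is constant. The same statements hold for $f$.

If $h\le c_*R_0$, apply Lemma 8 with $R=h/c_*$ and with $L\varepsilon/c_*$ in place of $\varepsilon$. The condition on balls of radius $h$ holds by assumption for those contained in $I$. Every other ball has a point where $f=g=-L'$. We obtain a $Ch$-small homeomorphism $\lambda$ of $\mathbb R^d$ with $|f\circ\lambda-g|\le C\varepsilon$, where $C$ does not depend on $L'$. Taking $L'>L+C\varepsilon$ forces $\lambda(I)=I$.

If $h>c_*R_0$, then $\varepsilon\ge c_*R_0$, and the identity suffices because $|f-g|\le2L$. ∎

## 4. Proof of Theorem 3

We use Baire category, a method that goes back in consistency questions to Le Cam and Schwartz [16]. For $0<\delta<1/8$, let $H_\delta$ be the union of $H$ with the following two subsets of $I$:
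$$\{\tfrac12\le x_1\le\tfrac12+\delta,\ \tfrac18\le x_2\le\tfrac14\},\qquad\{\tfrac12+\tfrac\delta2\le x_1\le\tfrac12+\delta,\ \tfrac18\le x_2\le\tfrac34\}.$$
Thus $H_\delta$ is $H$ with a long thin overhang. By the Schoenflies theorem in the first two coordinates, it is the image of $H$ under a member of $\Lambda$. We need two properties of this set.

First,
$$d_S(1_H,1_{H_\delta})\ge1/4.\tag{12}$$
Otherwise some $\lambda\in\Lambda$ with $\|\lambda-\mathrm{id}\|_\infty<1/4$ maps $H_\delta$ onto $H$. Take a point of $H$ and a point of the overhang, both with $x_2=3/4$. Join their images by a segment in the convex set $H$. Its preimage joins the two points within $H_\delta\cap\{x_2>1/4\}$, which is impossible.

Second, let $F$ be a finite subset of the interior of $I$. Then there is a $3\delta$-small $\mu\in\Lambda$ such that
$$\mu(F\cap H_\delta)\subset\{x_1<1/2\},\qquad\mu(F\setminus H_\delta)\subset\{x_1>1/2\}.\tag{13}$$
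Indeed, choose a direction close to $-e_1$ such that no line in that direction contains two points of $F$. From each point of $F\cap H_\delta$ with $x_1\ge1/2$, draw a segment of length $2\delta$ in that direction. If the direction is close enough to $-e_1$, these disjoint segments lie in the interior of $I$ and end in $\{x_1<1/2\}$. Push each starting point to the end of its segment by a homeomorphism supported in a thin neighbourhood of the segment. The neighbourhoods can be taken disjoint and free of other points of $F$, which gives (13).

Suppose now that $\tilde g_n$ is consistent at $1_H\circ\varphi$ for every $\varphi\in\Lambda$. With the uniform topology, $\Lambda$ is completely metrizable. So is its open subset
$$\Lambda_0=\{\varphi:\|\varphi-\mathrm{id}\|_\infty<1/16\}.$$
Let $O_m$ be the interior of the set of those $\varphi\in\Lambda_0$ for which, when $g=1_H\circ\varphi$,
$$P\big(d_S(\tilde g_n,g)>1/16\big)>1/2\quad\text{for some }n\ge m.$$

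We show that $O_m$ is dense in $\Lambda_0$. Take $\varphi\in\Lambda_0$ and any $\delta>0$ with $\|\varphi-\mathrm{id}\|_\infty+3\delta<1/16$. By consistency at $g^*=1_{H_\delta}\circ\varphi$, there is $n\ge m$ such that $d_S(\tilde g_n,g^*)<1/16$ with probability greater than $1/2$ under $g^*$.

Choose $\mu$ as in (13) for $F=\{\varphi(t_1),\dots,\varphi(t_n)\}$. Every $\varphi'$ close enough to $\mu\circ\varphi$ belongs to $\Lambda_0$, and $1_H\circ\varphi'$ agrees with $g^*$ at all design points. The observations then have the same law under both functions. On the other hand, (12) and the triangle inequality give
$$d_S(g^*,1_H\circ\varphi')>\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18.$$
Hence $\mu\circ\varphi\in O_m$. This map is within $3\delta$ of $\varphi$, so $O_m$ is dense.

By Baire's theorem some $\varphi$ belongs to every $O_m$. The estimators are not consistent at $1_H\circ\varphi$, a contradiction. ∎

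## References

[1] A. Račkauskas, A. Tamulis, *On uniform error of kernel estimate of discontinuous regression function*.

[2] L. Boysen, A. Kempe, V. Liebscher, A. Munk, O. Wittich, Consistencies and rates of convergence of jump-penalized least squares estimators, *Ann. Statist.*, **37**, 157–183 (2009).

[3] A.P. Korostelev, A.B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, New York (1993).

[4] H. Henneuse, A geometric approach for multivariate jumps detection, arXiv:2410.03231 (2024).

[5] H. Henneuse, Persistence diagram estimation of multivariate piecewise Hölder-continuous signals, arXiv:2403.19396 (2024).

[6] H. Henneuse, Persistence diagram estimation: beyond plug-in approaches, arXiv:2405.18005 (2024).

[7] M.L. Straf, Weak convergence of stochastic processes with several parameters, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **2**, 187–221 (1972).

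[8] Y. Amit, U. Grenander, M. Piccioni, Structural image restoration through deformable templates, *J. Amer. Statist. Assoc.*, **86**, 376–387 (1991).

[9] J. Heinonen, *Lectures on Analysis on Metric Spaces*, Springer, New York (2001).

[10] C.J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053 (1982).

[11] P.L. Davies, A. Kovac, Local extremes, runs, strings and multiresolution, *Ann. Statist.*, **29**, 1–65 (2001).

[12] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[13] L.C. Siebenmann, Deformation of homeomorphisms on stratified sets, *Comment. Math. Helv.*, **47**, 123–163 (1972).

[14] V. Kapovitch, Perelman's stability theorem, arXiv:math/0703002 (2007).

[15] Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.*, **7**, 345–356 (1973).

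[16] L. Le Cam, L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, *Ann. Math. Statist.*, **31**, 140–150 (1960).

**Summary.** The minimax rate in the Skorokhod distance is found for piecewise smooth regression functions of $d\ge2$ variables whose edges lie in an unknown deformation of a known polyhedral template. The deformation is uniformly quasiconformal for smoothness at most one, and as smooth as the pieces otherwise. The upper bound needs only independent centred errors of bounded variance, and the lower bound holds for Gaussian errors. If all homeomorphisms are admitted as deformations, no estimator is consistent for all of them.
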